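# Output-Feedback Controller Synthesis from Noisy Input-Output Data When $n<pl$: A Matrix S-Lemma with Lag Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synthesis for dissipativity and $H_2$ performance of an autoregressive plant with $p$ outputs, lag $l$ and order $n<pl$, when energy-bounded noise corrupts every output equation. If the noise amplitude is at most half of its bound, no controller stabilizes all consistent models, whatever the signal-to-noise ratio. We therefore use the prior knowledge that the lags of the $p$ noisy equations sum to $n$. Under a rank condition and a generic nonsingularity condition, an inertia count gives the least sum consistent with the data. The models attaining it are exactly the solutions of $k$ quadratic matrix inequalities, where $k\le2$ for a generic lag structure. When $n$ equals this least sum, we obtain linear matrix inequalities, parametrized by $k$ scalars, for synthesis with a common storage function. For $k\le4$ they are necessary and sufficient if models with complex coefficients are admitted. For real models they are necessary up to a factor in the noise bound, which is $1+\sqrt2$ for $k=2$ and at most $120k$ in general. Under excitation conditions, they certify every strictly achievable specification once the noise is small enough.

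## I. INTRODUCTION

This paper concerns data-driven control of the discrete-time autoregressive (AR) system

$$y(t)+\sum_{i=1}^lA_iy(t-i)=\sum_{i=0}^l\big(B_{ui}u(t-i)+B_{wi}w(t-i)\big)+d(t).\tag{1}$$

Here $y(t)\in\mathbb R^p$ is the output, $u(t)\in\mathbb R^m$ the control input, $w(t)\in\mathbb R^{m_w}$ the performance input and $d(t)\in\mathbb R^p$ the noise. The coefficients are unknown. From a record of $(y,u,w)$ and a bound on $d$, we seek one controller that works for all models explaining the record.

The consistent models are described by a quadratic matrix inequality (QMI), which the matrix S-lemma [2] turns into synthesis conditions. Methods for input-output data such as [3]–[5] were developed for the case $n=pl$, where $n$ is the minimal order of the plant. This equality fails whenever $p$ does not divide $n$, so adding one sensor can destroy it.

Several papers address $n<pl$. The constructions in [6] and [7] give sufficient conditions for stabilization. Kristović, Jokić and Lazar [1], [8] obtain necessary and sufficient conditions for dissipativity and $H_2$ performance with a common certificate. The method of [1], our starting point, restricts the state to the subspace spanned by the data. This removes the redundant states provided that the noise does not reach them. With noise in every equation, the assumptions of [1] force this subspace to be the whole state space.

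We show that the difficulty then lies in the problem itself: if the noise bound is loose by a factor of two, some consistent model is not stabilizable (Proposition III.3). That model has one state too many. Excluding it means intersecting a matrix ellipsoid with rank constraints, to which the matrix S-lemma does not apply.

The contributions are as follows.

- For the shortest consistent models, the rank constraints are *equivalent* to a few QMIs computed from the data. Moreover, a single equation belongs to such a model exactly when it satisfies the corresponding scalar inequalities (Theorem IV.2). One need not know which combinations of outputs obey the short equations.
- This gives a matrix S-lemma with lag constraints, and synthesis conditions in terms of linear matrix inequalities (LMIs). Both have converses with constants that depend only on the number of distinct lags (Theorems IV.4 and IV.6).
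- Under excitation conditions, the LMIs recover model-based performance as the noise vanishes, for every lag structure (Theorem IV.8).

Some ingredients are known. Inertia counts for the least rank in a norm ball, and parametrizations of the minimizers, appear in [9], [10]. The rank bound of [11] is standard, and rank-two arguments for real data with complex uncertainty are used in [12]. The Gaussian rounding follows the approach of [13], and the change of controller variables is from [14]. To our knowledge, the equation-wise description, the resulting S-lemma and its consequences for synthesis are new.

*Notation:* $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $\|\cdot\|$ is the spectral norm, and $\mathrm{He}\{M\}=M+M^*$. The operator $\mathrm{col}$ stacks its arguments, and $\star$ marks blocks determined by symmetry. A real symmetric matrix $H$ is identified with the form $H(\xi)=\xi^*H\xi$, and $H(\xi,\xi')=\xi^*H\xi'$.

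## II. PRELIMINARIES

### A. Dissipativity and $H_2$ performance

Consider $x(t+1)=\tilde Ax(t)+\tilde Bw(t)$, $z(t)=\tilde Cx(t)+\tilde Dw(t)$, with the supply rate $-(w^\top Qw+2w^\top Sz+z^\top Rz)$, where $R=TT^\top\succeq0$. We say that $P\succ0$ *certifies dissipativity* if

$$\begin{pmatrix}\mathrm{diag}(P,-Q)-\mathrm{He}\{\mathrm{col}(0,S)(\tilde C\ \ \tilde D)\}&\star&\star\\(\tilde A\ \ \tilde B)&P^{-1}&0\\T^\top(\tilde C\ \ \tilde D)&0&I\end{pmatrix}\succ0.\tag{2}$$

By a Schur complement, (2) is the strict dissipation inequality for the storage function $x^\top Px$. It implies stability.

We say that $P\succ0$ *certifies the $H_2$ level $\mu$* if (2) holds with $Q=-I$, $S=0$, $T=0$, and

$$\mathrm{tr}(\tilde CP^{-1}\tilde C^\top+\tilde D\tilde D^\top)<\mu^2.\tag{3}$$

Then $P^{-1}$ bounds the controllability Gramian, so the $H_2$ norm is less than $\mu$. These certificates are equivalent to those in [1].

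### B. Nonnegative subspaces

Fix a form $H$. For a subspace $\mathcal E$, let $\mathrm{ind}(\mathcal E)$ be the number of nonnegative eigenvalues of the restriction of $H$ to $\mathcal E$. A subspace is *nonnegative* if $H\ge0$ on it.

If the restriction is nonsingular, the *Schur complement* is the form $(H/\mathcal E)(\xi):=H(\xi-e)$, where $e$ is the $H$-orthogonal projection of $\xi$ onto $\mathcal E$.

**Lemma II.1.** *a) A nonnegative subspace of $\mathcal E$ has dimension at most $\mathrm{ind}(\mathcal E)$, and is contained in one of exactly that dimension.*

*b) Let $H$ be nonsingular on $\mathcal E$ and $\xi\notin\mathcal E$. Then $\mathrm{ind}(\mathcal E+\mathbb F\xi)$ equals $\mathrm{ind}(\mathcal E)+1$ if $(H/\mathcal E)(\xi)\ge0$, and $\mathrm{ind}(\mathcal E)$ otherwise.*

*Proof.* Choose coordinates $(a,b,c)$ on $\mathcal E$ in which $H=|a|^2-|b|^2$. Adding all $c$-directions keeps a subspace nonnegative. The remaining part is the graph of a partially defined contraction $a\mapsto b$, which extends to all $a$. This proves a). Part b) follows from the $H$-orthogonal decomposition $\mathcal E\oplus\mathbb F(\xi-e)$. ∎

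We also use the following result [11]. If a set of real positive semidefinite matrices is defined by $s$ linear equations, then the rank $\rho$ of each of its extreme points satisfies $\rho(\rho+1)/2\le s$.

## III. PROBLEM DEFINITION

### A. The plant and its total lag

Let $\chi(t)\in\mathbb R^{\tilde n}$, with $\tilde n=(p+m+m_w)l$, collect $y,u,w$ at times $t-1,\dots,t-l$. Put $\varphi=\mathrm{col}(\chi,u,w)$. Then (1) becomes

$$y(t)=\theta\varphi(t)+d(t),\qquad\chi(t+1)=J_\varphi\varphi(t)+J_yy(t),\tag{4}$$

where $\theta$ contains the coefficients and $J_\varphi,J_y$ are known shift matrices. The true coefficient matrix is denoted by $\theta_\circ$. The performance output is $z=C_z\varphi$ and the controller input is $y_c=C\chi$, with $C_z$ and $C$ known.

A vector $\xi=(v,g)$ represents the scalar equation $v^*y(t)=g^*\varphi(t)$. The equations of the model $\theta$ form the $p$-dimensional space

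$$L(\theta):=\{(v,\theta^*v):v\in\mathbb F^p\}.$$

For $0\le j\le l$, let $\mathcal E_j$ be the coordinate subspace of equations with no delay larger than $j$. Thus $\mathcal E_l$ is the whole space. Put $\mathcal E_{-1}=\{0\}$. With $\theta_i=(-A_i\ \ B_{ui}\ \ B_{wi})$, the *total lag* of $\theta$ is

$$\nu(\theta):=\sum_{j=0}^{l-1}\big(p-\dim(L(\theta)\cap\mathcal E_j)\big)=\sum_{j=1}^l\mathrm{rank}(\theta_j\ \cdots\ \theta_l).\tag{5}$$

It is the least sum of the lags of the $p$ equations that constant invertible row operations can produce. A plant of minimal order $n$ has an AR model of total lag $n$, whose lags are its observability indices, and has none of smaller total lag [15, Ch. 6].

**Assumption III.1.** The minimal order $n$ of the map $(u,w)\to y$ is known, and $\nu(\theta_\circ)=n$.

In other words, $d$ is the equation error in a shortest description of the plant. For $n=pl$ this is the usual setting.

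### B. The set of plants consistent with data

The data are $Y=(y(0)\cdots y(N-1))$ and $Z=(\varphi(0)\cdots\varphi(N-1))$. The noise matrix $W_d=Y-\theta_\circ Z$ satisfies $\|W_d\|\le\sigma$ for a known $\sigma>0$. For an integer $b$, define

$$\Sigma^{\mathbb F}(\sigma):=\{\theta\text{ over }\mathbb F:\|Y-\theta Z\|\le\sigma\},\qquad\Sigma_b^{\mathbb F}(\sigma):=\{\theta\in\Sigma^{\mathbb F}(\sigma):\nu(\theta)\le b\}.$$

Introduce the forms

$$G(\xi):=\sigma^2|v|^2,\qquad F(\xi):=|Y^\top v-Z^\top g|^2,\qquad H:=G-F.$$

Then $\theta\in\Sigma^{\mathbb F}(\sigma)$ if and only if $L(\theta)$ is nonnegative for $H$.

**Assumption III.2.** a) $Z$ has full row rank. b) $H$ is nonsingular on $\mathcal E_0,\dots,\mathcal E_l$.

Part a) is the rank assumption of [1] in the present setting. It makes $H$ negative definite on $\{v=0\}$ and $G+F$ positive definite. Consequently, for given data, b) fails for only finitely many $\sigma$.

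The next result shows why the order must be used.

**Proposition III.3.** *Let $\nu(\theta_\circ)=n<pl$ and $\|(d(-1)\cdots d(N-1))\|\le\sigma/2$. Then, for any inputs, $\Sigma^{\mathbb R}_{n+1}(\sigma)$ contains a model whose realization (4) is not stabilizable.*

*Proof.* Choose an orthonormal basis of $\mathbb R^p$ adapted to the nested spaces $\{v:(v,\theta_\circ^\top v)\in\mathcal E_j\}$. The corresponding equations have lags summing to $n$. Hence some basis vector $v$ gives an equation of lag at most $l-1$.

Apply $I-vv^\top q^{-1}$ to (1), where $q^{-1}$ is the delay operator. The result again has the form (1). Only the equation belonging to $v$ changes, so the total lag is at most $n+1$. The new noise is $d(t)-vv^\top d(t-1)$, and its data matrix has norm at most $\sigma$.

Let $e(t)=v^\top(y(t)-\theta_\circ\varphi(t))$. Then $e(t-1)$ is a nonzero linear function of $\chi(t)$. Without noise, the new model gives $e(t)=e(t-1)$ for all inputs. Thus $1$ is an uncontrollable eigenvalue. ∎

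### C. The control problem

We use real controllers

$$x_c(t+1)=A_cx_c(t)+B_cy_c(t),\qquad u(t)=C_cx_c(t)+D_cy_c(t),\qquad x_c(t)\in\mathbb R^{\tilde n}.\tag{6}$$

Together with (4) and $d=0$, they give a closed loop with state $x=\mathrm{col}(\chi,x_c)$.

**Problem III.4.** Fix as the goal either dissipativity with $R\succeq0$ or an $H_2$ level $\mu$. Find a controller (6) and one real matrix $P\succ0$ that certifies the goal for all $\theta\in\Sigma_n^{\mathbb R}(\sigma)$.

## IV. CONTROLLER SYNTHESIS

### A. The shortest consistent models

Under Assumption III.2, define

$$p_j:=\mathrm{ind}(\mathcal E_j),\qquad H_j:=H/\mathcal E_j,\qquad n_{\min}:=\sum_{j=0}^{l-1}(p-p_j).$$

In particular, $p_{-1}=0$ and $H_{-1}=H$. If the columns of $E_j$ form a basis of $\mathcal E_j$, then $H_j=H-HE_j(E_j^\top HE_j)^{-1}E_j^\top H$. Finally, let

$$\mathcal J:=\{-1\}\cup\{j:0\le j\le l-1,\ p_j>p_{j-1}\},\qquad k:=|\mathcal J|.$$

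The following lemma completes one equation to a model that is as short as possible at all delays simultaneously. It needs only part a) of Assumption III.2, so it also applies with any larger noise bound.

**Lemma IV.1.** *Let $Z$ have full row rank and $H(\xi)\ge0$. There is $\theta\in\Sigma^{\mathbb F}(\sigma)$ with $\xi\in L(\theta)$ such that, for every $j$,*

$$\dim(L(\theta)\cap\mathcal E_j)\ge\begin{cases}\mathrm{ind}(\mathcal E_j),&\xi\in\mathcal E_j,\\\mathrm{ind}(\mathcal E_j+\mathbb F\xi)-1,&\xi\notin\mathcal E_j.\end{cases}\tag{7}$$

*Proof.* Start with $L_{-1}=\mathbb F\xi$. By Lemma II.1a, extend $L_{j-1}$ to a nonnegative subspace $L_j\subseteq\mathcal E_j+\mathbb F\xi$ of dimension $\mathrm{ind}(\mathcal E_j+\mathbb F\xi)$, for $j=0,\dots,l$.

We have $\mathrm{ind}(\mathcal E_l)=p$, because $L(\theta_\circ)$ is nonnegative and $H$ is negative definite on $\{v=0\}$. So $L_l$ has dimension $p$ and meets $\{v=0\}$ only at zero. It therefore equals $L(\theta)$ for a consistent $\theta$. Intersecting $L_j$ with $\mathcal E_j$ loses at most one dimension, and none if $\xi\in\mathcal E_j$. ∎

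**Theorem IV.2.** *Let Assumption III.2 hold, and let $\mathbb F=\mathbb R$ or $\mathbb C$.*

*a) The least total lag of a model in $\Sigma^{\mathbb F}(\sigma)$ is $n_{\min}$.*

*b) A vector $\xi$ lies in $L(\theta)$ for some $\theta\in\Sigma_b^{\mathbb F}(\sigma)$ if and only if*

$$H(\xi)\ge0\quad\text{and}\quad\#\{j:0\le j\le l-1,\ H_j(\xi)<0\}\le b-n_{\min}.\tag{8}$$

*For $b=n_{\min}$, this is equivalent to $H_j(\xi)\ge0$ for all $j\in\mathcal J$.*

*c) The set $\Sigma^{\mathbb F}_{n_{\min}}(\sigma)$ consists exactly of the solutions of*

$$\begin{pmatrix}I\\\theta^*\end{pmatrix}^{*}H_j\begin{pmatrix}I\\\theta^*\end{pmatrix}\succeq0,\qquad j\in\mathcal J.\tag{9}$$

*Proof.* We first bound the total lag from below, then show that the bound is attained, and finally prove c).

*Step 1.* Let $\theta$ be consistent and $\xi\in L(\theta)$. Then $H(\xi)\ge0$, and $\dim(L(\theta)\cap\mathcal E_j)\le p_j$ by Lemma II.1a.

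If $H_j(\xi)<0$, then $\xi\notin\mathcal E_j$ and $\mathrm{ind}(\mathcal E_j+\mathbb F\xi)=p_j$. Since $(L(\theta)\cap\mathcal E_j)\oplus\mathbb F\xi$ is nonnegative, we get $\dim(L(\theta)\cap\mathcal E_j)\le p_j-1$. By (5),

$$\nu(\theta)\ge n_{\min}+\#\{j:0\le j\le l-1,\ H_j(\xi)<0\}.$$

*Step 2.* For any $\xi$ with $H(\xi)\ge0$, the model of Lemma IV.1 attains this bound, by Lemma II.1b. This proves (8), and $\xi=0$ gives a).

If $H_j(\xi)\ge0$ is assumed only for $j\in\mathcal J$, the same model has $\dim(L(\theta)\cap\mathcal E_j)\ge p_j$ for these $j$. The left side is nondecreasing in $j$, and the right side increases only on $\mathcal J$. The inequality thus holds for all $j\le l-1$, so $\nu(\theta)=n_{\min}$.

*Step 3.* By b), every $\theta\in\Sigma^{\mathbb F}_{n_{\min}}(\sigma)$ satisfies (9). Conversely, let (9) hold. The case $j=-1$ gives consistency. The form $H_j$ descends to $\mathcal E_l/\mathcal E_j$, where it has $p-p_j$ nonnegative eigenvalues. The image of $L(\theta)$ in this quotient is nonnegative, so its dimension is at most $p-p_j$. Hence $\dim(L(\theta)\cap\mathcal E_j)\ge p_j$ for $j\in\mathcal J$, and we conclude as in Step 2. ∎

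**Remark IV.3.** In a shortest model, $p_j$ counts the equations of lag at most $j$. If $n=n_{\min}$ and $l$ is the true lag, then $k$ is the number of distinct observability indices, so $k\le p$. For a generic plant the indices take only the values $l-1$ and $l$, so $k\le2$.

If $p_j=0$, then $H_j\succeq H$. Suppose that $p_{l-2}=0$, as for the generic structure. Then for every $b>n_{\min}$, condition (8) reduces to $H(\xi)\ge0$. The sets $\Sigma_b^{\mathbb F}(\sigma)$ and $\Sigma^{\mathbb F}(\sigma)$ contain the same equations, and therefore admit the same common certificates (see Step 1 of the next proof). For this structure, the case $n>n_{\min}$ is thus covered by [1], and $n=n_{\min}$ is the case that remains.

### B. A matrix S-lemma with lag constraints

For real matrices $\Lambda=\Lambda^\top$, $\mathcal U$ and $\mathcal V$, consider the inequality

$$\Lambda+\mathrm{He}\{\mathcal U\theta\mathcal V\}\succ0\tag{10}$$

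and the condition

$$M-\sum_{j\in\mathcal J}\alpha_j\hat H_j\succ0\quad\text{for some }\alpha_j\ge0,\tag{11}$$

where

$$M:=\begin{pmatrix}\Lambda&\mathcal V^\top\\\mathcal V&0\end{pmatrix},\qquad\hat H_j:=\mathrm{diag}(\mathcal U,I)\,H_j\,\mathrm{diag}(\mathcal U,I)^\top.$$

Put $c_k=\cot\frac{\pi}{4k}$ for $k\le4$ and $c_k=120k$ for $k>4$. Thus $c_1=1$ and $c_2=1+\sqrt2$.

**Theorem IV.4.** *Let Assumption III.2 hold and let $n=n_{\min}$.*

*a) Inequality (10) holds on $\Sigma_n^{\mathbb F}(\sigma)$ if and only if $M(\eta)>0$ for every nonzero $\eta$ over $\mathbb F$ with $\hat H_j(\eta)\ge0$ for all $j\in\mathcal J$.*

*b) If (11) holds, then (10) holds on $\Sigma_n^{\mathbb C}(\sigma)$. For $k\le4$ the converse is true.*

*c) If (10) holds on $\Sigma_n^{\mathbb R}(c_k\sigma)$, then (11) holds.*

*Proof.* Step 1 proves a) and Step 2 proves b). Steps 3–5 show that a failure of (11) produces a real model violating (10).

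*Step 1.* Write $\eta=(\zeta,g)$ and $\xi=(\mathcal U^\top\zeta,g)$, so that $\hat H_j(\eta)=H_j(\xi)$. If $\xi\in L(\theta)$, then

$$M(\eta)=\zeta^*(\Lambda+\mathrm{He}\{\mathcal U\theta\mathcal V\})\zeta.\tag{12}$$

If $H(\xi)\ge0$ and $\zeta=0$, then $g=0$. Part a) now follows from Theorem IV.2b. It implies the first claim of b).

*Step 2.* From now on, suppose that (11) fails. Separate the convex set $\{M-\sum\alpha_j\hat H_j:\alpha\ge0\}$ from the open cone of positive definite matrices. This gives a real matrix $\mathcal X\succeq0$ with

$$\mathrm{tr}\,\mathcal X=1,\qquad\mathrm{tr}(M\mathcal X)\le0,\qquad\mathrm{tr}(\hat H_j\mathcal X)\ge0\quad(j\in\mathcal J).\tag{13}$$

Let $k\le4$. Minimize $\mathrm{tr}(M\mathcal X)$ over $\mathcal X\succeq0$ while keeping the other $k+1\le5$ traces fixed. The feasible set is compact, so an extreme point is optimal. By [11] its rank is at most two. We may therefore assume $\mathcal X=\eta_1\eta_1^\top+\eta_2\eta_2^\top$. The complex vector $\eta_1+\mathrm i\eta_2$ violates the condition in a). This proves b).

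*Step 3.* Let $\tau=c_k^2$. Lemma A.1 in the Appendix provides decompositions $H_j=H_j^+-H_j^-$ into positive semidefinite forms, with $H_{-1}^+=G$ and $H_{-1}^-=F$. We claim that it suffices to find a real $\eta\ne0$ with

$$M(\eta)\le0,\qquad H_j^-(\xi)\le\tau H_j^+(\xi)\quad(j\in\mathcal J).\tag{14}$$

Indeed, $j=-1$ gives $(\tau G-F)(\xi)\ge0$, and hence $\zeta\ne0$. Apply Lemma IV.1 with the noise bound $c_k\sigma$, whose form is $\tau G-F\succeq H$. By (7) and Lemma A.1, the resulting model has $\dim(L(\theta)\cap\mathcal E_j)\ge p_j$ for $j\in\mathcal J$, and so for all $j\le l-1$. It lies in $\Sigma_n^{\mathbb R}(c_k\sigma)$ and violates (10), by (12).

*Step 4.* Let $k\le4$. If $\mathcal X$ has rank one, (13) gives (14). Otherwise, consider the nonzero vectors $\eta_1\cos(\psi/2)+\eta_2\sin(\psi/2)$. Along them, every quadratic form is a constant plus a sinusoid of period $2\pi$ in $\psi$. The mean of $M$ is nonpositive, so $M\le0$ on a closed arc of length $\pi$.

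Let $m_\pm$ be the means of $H_j^\pm$. By (13), $m_-\le m_+$. If $m_+=0$, the $j$th inequality in (14) always holds. Otherwise, $H_j^--\tau H_j^+$ has mean $m_--\tau m_+$. Its amplitude is at most $m_-+\tau m_+$, because both forms are nonnegative. It can thus be positive only where, for some fixed $\psi_j$,

$$\cos(\psi-\psi_j)>\frac{\tau m_+-m_-}{\tau m_++m_-}\ge\frac{\tau-1}{\tau+1}=\cos\frac{\pi}{2k}.$$

This is an open arc of length at most $\pi/k$. Since $k$ such arcs cannot cover a closed arc of length $\pi$, some $\psi$ gives (14).

*Step 5.* Let $k>4$, and take $\eta=\mathcal X^{1/2}\gamma$ with $\gamma$ standard Gaussian. In suitable coordinates, $D:=M(\eta)-\mathbb EM(\eta)$ equals $\sum\lambda_i(\gamma_i^2-1)$. Hence

$$\mathbb ED^4=48\sum\lambda_i^4+12\Big(\sum\lambda_i^2\Big)^2\le15(\mathbb ED^2)^2.$$

Hölder's inequality gives $(\mathbb E|D|)^2\ge\mathbb ED^2/15$. As $\mathbb ED=0$, the Cauchy–Schwarz inequality gives $(\mathbb E|D|)^2\le4\,\mathbb ED^2\,\Pr(D\le0)$. Therefore $\Pr(M(\eta)\le0)\ge1/60$, which is also true when $D\equiv0$.

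Fix $j$, and write $H_j^\pm(\xi)=\gamma^\top K_\pm\gamma$. By (13), $\mathrm{tr}K_-\le\mathrm{tr}K_+$. If $K_+=0$, the $j$th inequality always holds. Otherwise normalize $\mathrm{tr}K_+=1$. Markov's inequality gives

$$\Pr(H_j^->\tau H_j^+)\le\mathbb E\,e^{(H_j^--\tau H_j^+)/4}=\det\big(I-\tfrac12K_-+\tfrac\tau2K_+\big)^{-1/2}<\frac2{\sqrt\tau}.$$

For the last step, note that $0\prec I-\frac12K_-\preceq I$ and $\det(I-\frac12K_-)\ge\frac12$. The displayed determinant is therefore at least $\frac12(1+\frac\tau2)$.

The $k$ failure probabilities sum to less than $2k/c_k=1/60$. So (14) holds with positive probability, and $\eta\neq0$ almost surely. ∎

**Remark IV.5.** Part a) is exact for real models. After normalizing $\eta$, it involves only $k+2$ quadratic conditions. For fixed $k$ and rational data it can therefore be decided in polynomial time [16]. We do not claim that (11) is exact for real models when $k\ge2$, or that $c_k$ is optimal. Gaps between real and complex perturbations are known to occur with two uncertainty blocks [17].

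### C. The synthesis conditions

Put $H_\alpha=\sum_{j\in\mathcal J}\alpha_jH_j$. Call $\alpha\ge0$ *admissible* if $H_\alpha$ is negative definite on $\{v=0\}$. Completing the square then gives

$$H_\alpha(v,g)=|\Xi_\alpha^\top v|^2-(g-\theta_\alpha^\top v)^\top\Psi_\alpha(g-\theta_\alpha^\top v),\qquad\Psi_\alpha\succ0.\tag{15}$$

The first term is positive semidefinite because (9) has a solution. Partition $J_\varphi+J_y\theta_\alpha=(A\ \ B\ \ B_1)$ according to $(\chi,u,w)$. For symmetric $\bar X,\bar Y$ and unstructured $\tilde A_c,\tilde B_c,\tilde C_c,D_c$, define

$$\mathbf P=\begin{pmatrix}\bar Y&I\\I&\bar X\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}A\bar Y+B\tilde C_c&A+BD_cC&B_1\\\tilde A_c&\bar XA+\tilde B_cC&\bar XB_1\end{pmatrix},$$

$$\mathbf E=\begin{pmatrix}J_y\Xi_\alpha\\\bar XJ_y\Xi_\alpha\end{pmatrix},\qquad\boldsymbol\Gamma=\begin{pmatrix}\bar Y&I&0\\\tilde C_c&D_cC&0\\0&0&I\end{pmatrix}.$$

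The synthesis condition for dissipativity is

$$\begin{pmatrix}\mathrm{diag}(\mathbf P,-Q)-\mathrm{He}\{\mathrm{col}(0,S)C_z\boldsymbol\Gamma\}&\star&\star&\star&\star\\\mathbf A&\mathbf P&\star&\star&\star\\T^\top C_z\boldsymbol\Gamma&0&I&\star&\star\\\boldsymbol\Gamma&0&0&\Psi_\alpha&\star\\0&\mathbf E^\top&0&0&I\end{pmatrix}\succ0.\tag{16}$$

For $H_2$ performance, it is (16) with $Q=-I$, $S=0$, $T=0$, together with

$$\begin{pmatrix}\Omega&C_z\boldsymbol\Gamma\\\star&\mathrm{diag}(\mathbf P,I)\end{pmatrix}\succ0,\qquad\mathrm{tr}\,\Omega<\mu^2.\tag{17}$$

For fixed $\alpha$ these are LMIs.

**Theorem IV.6.** *Let Assumption III.2 hold and let $n=n_{\min}$. For either goal in Problem III.4, consider the following statements.*

*i) A controller (6) and a real $P\succ0$ certify the goal on $\Sigma_n^{\mathbb C}(\sigma)$.*

*ii) The synthesis condition is feasible for some admissible $\alpha$.*

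*iii) A controller (6) and a real $P\succ0$ certify the goal on $\Sigma_n^{\mathbb R}(c_k\sigma)$.*

*Then iii) implies ii), and ii) implies i). For $k\le4$, statements i) and ii) are equivalent. Under ii), Problem III.4 is solved by $D_c$ and*

$$\begin{aligned}C_c&=(\tilde C_c-D_cC\bar Y)V^{-\top},\qquad B_c=U^{-1}(\tilde B_c-\bar XBD_c),\\A_c&=U^{-1}\big(\tilde A_c-\bar X(A\bar Y+B\tilde C_c)-UB_cC\bar Y\big)V^{-\top},\end{aligned}\tag{18}$$

*where $U,V$ are any square matrices with $UV^\top=I-\bar X\bar Y$.*

*Proof.* We write (2) in the form (10), and then show that (11) holds for some controller and some $P$ exactly when (16) is feasible.

*Step 1.* In closed loop, $\varphi=\Gamma\,\mathrm{col}(x,w)$, where

$$\Gamma=\begin{pmatrix}I&0&0\\D_cC&C_c&0\\0&0&I\end{pmatrix}.$$

Thus $(\tilde C\ \ \tilde D)=C_z\Gamma$ does not depend on $\theta$. The matrix $(\tilde A\ \ \tilde B)$ depends on $\theta$ only through the term $\tilde J\theta\Gamma$, where $\tilde J=\mathrm{col}(J_y,0)$. Hence (2) is (10) with $\mathcal U=\mathrm{col}(0,\tilde J,0)$ and $\mathcal V=(\Gamma\ \ 0\ \ 0)$.

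*Step 2.* Taking $\zeta=0$ shows that (11) forces $\alpha$ to be admissible. Substitute $g=\theta_\alpha^\top\mathcal U^\top\zeta+g'$ and use (15). After a Schur complement, (11) becomes

$$\begin{pmatrix}\Lambda+\mathrm{He}\{\mathcal U\theta_\alpha\mathcal V\}&\star&\star\\\mathcal V&\Psi_\alpha&0\\\Xi_\alpha^\top\mathcal U^\top&0&I\end{pmatrix}\succ0.\tag{19}$$

*Step 3.* We use the transformation of [14]. Let $(\bar X\ \ U)$ and $(\bar Y\ \ V)$ be the first block rows of $P$ and $P^{-1}$. By strictness we may perturb $P$ so that $U$, and hence $V$, is nonsingular. Put

$$\mathcal Y=\begin{pmatrix}\bar Y&I\\V^\top&0\end{pmatrix},\qquad\text{so that}\qquad P\mathcal Y=\begin{pmatrix}I&\bar X\\0&U^\top\end{pmatrix}.\tag{20}$$

Define $\tilde A_c,\tilde B_c,\tilde C_c$ through (18). Then

$$\mathcal Y^\top P\mathcal Y=\mathbf P,\qquad\Gamma\,\mathrm{diag}(\mathcal Y,I)=\boldsymbol\Gamma,\qquad\mathcal Y^\top P\tilde J\Xi_\alpha=\mathbf E.$$

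At $\theta=\theta_\alpha$ we also have $\mathcal Y^\top P(\tilde A\mathcal Y\ \ \tilde B)=\mathbf A$. A congruence with $\mathrm{diag}(\mathcal Y,I,P\mathcal Y,I,I,I)$ therefore turns (19) into (16). Likewise, (3) is equivalent to (17).

Conversely, (16) implies $\mathbf P\succ0$, so $I-\bar X\bar Y$ is nonsingular. Then (20) defines $P\succ0$, and the transformation can be reversed. All claims now follow from Theorem IV.4. ∎

**Remark IV.7.** For stabilization with $m_w=0$ and $u=K\chi$, no search over $\alpha$ is needed. Put $K=\tilde K\bar Y^{-1}$ and $\mathbf K=\mathrm{col}(\bar Y,\tilde K)$. The Lyapunov inequality is (10) with

$$\Lambda=\begin{pmatrix}\bar Y&\star\\J_\varphi\mathbf K&\bar Y\end{pmatrix},\qquad\mathcal U=\mathrm{col}(0,J_y),\qquad\mathcal V=(\mathbf K\ \ 0).$$

Since $\mathcal U$ is constant, (11) is a single LMI in $(\bar Y,\tilde K,\alpha)$.

### D. Recovery of model-based performance

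Let $\mathcal R$ be the space of states $\chi$ that the true plant can reach from rest with $d=0$.

**Theorem IV.8.** *Let Assumption III.1 hold, and suppose that some controller (6) and some $P$ certify the goal for $\theta_\circ$. Consider records $(Y_i,Z_i)$ with bounds $\sigma_i\to0$ such that, for some $c>0$,*

$$\|Y_i-\theta_\circ Z_i\|<\sigma_i,\qquad Z_iZ_i^\top\succeq c^2\sigma_i^2I,\qquad Z_i\to Z_\infty,\qquad\mathrm{im}\,Z_\infty=\mathcal R\times\mathbb R^{m+m_w}.$$

*Then, for all large $i$, Assumption III.2 holds, $n_{\min}=n$, and the synthesis condition is feasible for some admissible $\alpha$.*

*Proof.* The sets of consistent models need not shrink to a point. We identify their limits and construct one certificate for all of them.

*Step 1.* Let $\bar c=120(l+1)$, which bounds every possible $c_k$. For record $i$, any $\theta\in\Sigma^{\mathbb R}(\bar c\sigma_i)$ satisfies $\|(\theta-\theta_\circ)Z_i\|\le(\bar c+1)\sigma_i$. Since rank is lower semicontinuous, all limit points of the sets $\Sigma_n^{\mathbb R}(\bar c\sigma_i)$ lie in the compact set

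$$\Theta=\{\theta:\ \theta Z_\infty=\theta_\circ Z_\infty,\ \ \nu(\theta)\le n,\ \ \|\theta-\theta_\circ\|\le(\bar c+1)/c\}.$$

Call $\theta$ *exact* if $\theta Z_\infty=\theta_\circ Z_\infty$. An exact model has the transfer function of the plant, so its total lag is at least $n$. Passing to limits shows that $n_{\min}=n$ for large $i$.

For such $i$ we have $p_j=\dim(L(\theta_\circ)\cap\mathcal E_j)$ for all $j$. The strict noise bound makes $H$ positive definite on $L(\theta_\circ)$. Hence $H$ has no zero eigenvalue on $\mathcal E_j$, and Assumption III.2 holds.

*Step 2.* Let $\mathcal W_j$ be the space of all $v$ for which some $(v,g)\in\mathcal E_j$ satisfies $g^\top Z_\infty=v^\top\theta_\circ Z_\infty$. For exact $\theta$,

$$\{v:(v,\theta^\top v)\in\mathcal E_j\}\subseteq\mathcal W_j.\tag{21}$$

Choosing equations along a basis adapted to the nested spaces $\mathcal W_j$ gives an exact model with equality for every $j$. Hence $\sum_{j=0}^{l-1}(p-\dim\mathcal W_j)\ge n$. By (5), equality holds in (21) for every $\theta\in\Theta$.

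*Step 3.* Let $\mathcal K_j$ consist of the $h\in\mathcal R^\perp$ for which $h^\top\chi$ involves no delay larger than $j$. Then $\mathcal K_0=\{0\}$ and $\mathcal K_l=\mathcal R^\perp$.

Take $h\in\mathcal K_j$ with $j\ge1$, and $\theta\in\Theta$. The equation $(J_y^\top h,-J_\varphi^\top h)$ lies in $\mathcal E_{j-1}$. Invariance of $\mathcal R$ gives $h^\top(J_\varphi+J_y\theta_\circ)Z_\infty=0$, so $J_y^\top h\in\mathcal W_{j-1}$. By Step 2, the row $h^\top(J_\varphi+J_y\theta)$ involves no delay larger than $j-1$. It also annihilates $\mathcal R\times\mathbb R^{m+m_w}$. It therefore equals $(h'^\top\ \ 0)$ with $h'\in\mathcal K_{j-1}$.

Let the columns of $K_0$ be a basis of $\mathcal R^\perp$ adapted to the spaces $\mathcal K_j$, and put $e=K_0^\top\chi$. We have shown that $e(t+1)=N_\theta e(t)$, where the matrices $N_\theta$ are strictly triangular in the same basis and bounded over $\Theta$. After rescaling this basis, $\|N_\theta\|\le1/2$ on $\Theta$.

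*Step 4.* Keep the given controller, and use the storage function $x^\top Px+\kappa|e|^2$. For $\theta\in\Theta$, the term $(\theta-\theta_\circ)\varphi$ is a uniformly bounded linear function of $e$. So there are $\delta,\beta>0$, independent of $\theta$ and $\kappa$, such that the storage increment minus the supply is at most

$$-\delta|\mathrm{col}(x,w)|^2+\beta|e|\,|\mathrm{col}(x,w)|-\tfrac34\kappa|e|^2.$$

For large $\kappa$ this is negative whenever $(x,w)\neq0$. Increasing $P$ preserves (3). We thus have one certificate on $\Theta$ and, by strictness, on a neighborhood of $\Theta$. For large $i$ this neighborhood contains $\Sigma_n^{\mathbb R}(\bar c\sigma_i)$. Hence statement iii) of Theorem IV.6 holds, and so does ii). ∎

**Remark IV.9.** The lower bound on $Z_iZ_i^\top$ asks that the noise excite the redundant states at some fixed, arbitrarily small fraction of its bound. It can be replaced by a known bound $\|\theta_\circ\|<\rho$. Use the data $(Y_i\ \ 0)$ and $(Z_i\ \ \sigma_iI)$ with the noise bound $\sigma_i\sqrt{1+\rho^2}$. The first two conditions of Theorem IV.8 then hold for every admissible noise sequence. This is legitimate because no proof in this section requires the data columns to form a trajectory.

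## V. EXAMPLE

Consider the plant of [1, Sec. V-A], which originates in [7], with noise in both equations:

$$\begin{aligned}y_1(t)={}&y_2(t-1)+2u_1(t-1)+2w(t-1)+d_1(t),\\y_2(t)={}&-y_1(t-1)+y_2(t-1)+y_1(t-2)+u_1(t-1)+u_2(t-1)\\&+u_1(t-2)-u_2(t-2)+2w(t-1)+d_2(t).\end{aligned}$$

The lags are $1$ and $2$, so $n=3<4=pl$. In [1] the noise enters only the second equation.

Suppose that both noise terms are allowed and that the noise amplitude is at most half of its bound. Subtracting from the first equation its delayed copy gives a consistent model of total lag $4$ with an uncontrollable eigenvalue at $1$. No method that treats all consistent models of lag $2$ can succeed, however large the inputs are.

Now use $n=3$. Under the conditions of Theorem IV.8 and for small noise, the data give $p_0=0$, $p_1=1$ and $k=2$. The only new object to compute is the Schur complement $H_1$. The synthesis condition with $\alpha_{-1}H+\alpha_1H_1$ certifies any given $H_\infty$ or $H_2$ level above the model-based optimum once $\sigma$ is small enough. Conversely, take any record with this inertia that satisfies Assumption III.2. If the condition is infeasible for all $\alpha$, then no controller (6) has a common certificate for the real models of total lag at most $3$ at the noise bound $(1+\sqrt2)\sigma$.

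## VI. CONCLUSIONS

When $n<pl$ and all equations are noisy, a lag bound and a noise bound can be insufficient for stabilization at every signal-to-noise ratio. Knowledge of the total lag removes this obstruction under excitation conditions. If it equals the least value consistent with the data, it is captured exactly by Schur complements of the usual data matrix, and generically by just one.

The converse results concern common storage functions. For real models, the description of the consistent set and the test in Theorem IV.4a are exact, while the LMIs are proved necessary only up to the factor $c_k$. The best such factor remains open.

## APPENDIX

### Dependence of the Schur complements on the noise bound

**Lemma A.1.** *Let Assumption III.2 hold. For each $j\in\mathcal J$ there are positive semidefinite forms $H_j^\pm$ with $H_j=H_j^+-H_j^-$ and the following property. If $\tau\ge1$ and a real $\xi\notin\mathcal E_j$ satisfies $H_j^-(\xi)\le\tau H_j^+(\xi)$, then $\tau G-F$ has at least $p_j+1$ nonnegative eigenvalues on $\mathcal E_j+\mathbb R\xi$.*

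*Proof.* For $j=-1$, take $H_{-1}^+=G$ and $H_{-1}^-=F$.

For $j\ge0$, choose a basis $(e_i)$ of $\mathcal E_j$ that is orthonormal for $G+F$ and orthogonal for $G$. Put $a_i=G(e_i)$ and $b_i=F(e_i)=1-a_i$. Then $a_i\ne b_i$, and $a_i>b_i$ for exactly $p_j$ indices.

Let $\xi'$ be the component of $\xi$ that is $(G+F)$-orthogonal to $\mathcal E_j$, and put $r_i=G(e_i,\xi')=-F(e_i,\xi')$. Since $G$ and $F$ are positive semidefinite, $r_i=0$ whenever $a_ib_i=0$. We omit those indices from all sums. By Bessel's inequality, the forms

$$G_0(\xi)=G(\xi')-\sum_i\frac{r_i^2}{a_i},\qquad F_0(\xi)=F(\xi')-\sum_i\frac{r_i^2}{b_i}$$

are positive semidefinite. If $\tau G-F$ is nonsingular on $\mathcal E_j$, its Schur complement at $\xi$ is

$$\tau G(\xi')-F(\xi')-\sum_i\frac{(\tau+1)^2r_i^2}{\tau a_i-b_i}=\tau G_0(\xi)-F_0(\xi)+\sum_i\frac{\tau r_i^2}{a_ib_i(b_i-\tau a_i)},\tag{22}$$

where we used $a_i+b_i=1$. Define

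$$H_j^+=G_0+\sum_{b_i>a_i}\frac{r_i^2}{a_ib_i(b_i-a_i)},\qquad H_j^-=F_0+\sum_{a_i>b_i}\frac{r_i^2}{a_ib_i(a_i-b_i)}.$$

Taking $\tau=1$ in (22) gives $H_j=H_j^+-H_j^-$.

Now let $\tau\ge1$. If $a_i<b_i\le\tau a_i$ for some $i$, then $\tau G-F$ already has at least $p_j+1$ nonnegative eigenvalues on $\mathcal E_j$. Otherwise it is nonsingular on $\mathcal E_j$, with the same inertia as $H$. Each positive term in (22) is then at least $\tau$ times its value at $\tau=1$. Each negative term is no larger in magnitude than at $\tau=1$. Hence (22) is at least $\tau H_j^+(\xi)-H_j^-(\xi)\ge0$, and Lemma II.1b completes the proof. ∎
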